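\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{When Shifted Half-Space Control Barrier Functions Solve the Reachability Game for a Convex Obstacle}
\author{Claude}
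\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equivariances of a system allow a Control Barrier Function (CBF) for a half-space to be shifted around a convex obstacle, and the maximum of the shifted copies is again a CBF. We ask when this construction equals the Hamilton-Jacobi reachability value under an adversarial disturbance. For finite-horizon, translation-equivariant games with a regular half-space value, we give a necessary and sufficient condition that does not involve the obstacle. We then treat three classes of games, in any dimension $n\geq2$ and for a single, arbitrary closed convex obstacle. For a point mass under force disturbances, the construction is exact for all compact convex input and disturbance sets, provided that the input dominates in every direction. For a point mass under velocity disturbances, with the origin in the interior of its input set, it is exact for all obstacles and compact convex disturbance sets \emph{if and only if} the input set is symmetric about the origin. For forward-moving vehicles whose fastest turn is also their tightest, it is exact over the infinite horizon against an isotropic velocity disturbance that is slower than the vehicle's top speed. In the exact cases, the Isaacs equation is replaced by the maximization of an explicit function over one normal vector.
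\end{abstract}

\section{Introduction}

Control Barrier Functions (CBF)~\cite{Ames2017} describe sets of states from which a constraint can be enforced. If a disturbance or a moving obstacle must be accounted for, the largest such set is determined by a differential game~\cite{Isaacs1965,Mitchell2005,Choi2021}. Its value function is usually computed on a grid of the state space. The cost grows exponentially with the dimension and is incurred anew for every obstacle.

Wiltz and Dimarogonas~\cite{Wiltz2025} proposed a much cheaper synthesis for equivariant systems. They shift one CBF along the boundary of an obstacle and show that the maximum of the shifted copies is a CBF. A single half-space CBF thereby serves all convex obstacles. Their result guarantees safety, but it does not determine how many safe states are lost.

In this paper, we study this loss under adversarial disturbances. There is good reason to expect a loss. Suppose that the disturbance can push the vehicle across each hyperplane that separates it from the obstacle. It generally needs a different signal for each hyperplane, and it can apply only one. The vehicle may therefore begin one maneuver, observe the response, and switch to another. A maximum over half-spaces does not account for such a feint. We show that, for standard vehicle models, feints gain nothing. For point masses under velocity disturbances, the property that rules them out is itself an equivariance.

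Optimized hyperplanes are used in several CBF designs~\cite{Trende2025,Trende2026,Ramachandiran2026} as sufficient conditions for safety. Exact formulas with a maximum over normal vectors go back to Hopf~\cite{Hopf1965,Bardi1984} and to Pshenichnyi and Sagaidak~\cite{Pshenichnyi1970}; see also~\cite{Subbotin1995}. They concern Hamiltonians that do not depend on the state, and they underlie the grid-free methods in~\cite{Darbon2016,Kirchner2017}. In our setting, the Hamiltonian depends on the state, it is neither convex nor concave, and the time of closest approach varies with the normal vector. General conditions under which an open-loop value, or an envelope of values, is the value of a game are due to Krasovskii and Subbotin~\cite{Krasovskii1988} and to Festa and Vinter~\cite{Festa2014}. These conditions have to be verified for the target at hand. Explicit solutions are mostly available for point or disk targets, for instance for a car that evades a pedestrian~\cite{Exarchos2015}. We are not aware of an earlier solution of the games below for arbitrary convex obstacles.

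Our contributions are threefold. First, under a regularity assumption on the half-space value, we reduce exactness for all convex obstacles and finite horizons to a property of the half-space CBF alone (Theorem~\ref{thm:criterion}). This is an obstacle-free counterpart of the conditions in~\cite{Krasovskii1988,Festa2014}.

Secondly, we solve the game for point masses whose input dominates the force disturbance. Without velocity disturbances, no symmetry is needed. With velocity disturbances, it suffices that the net braking capability is a norm (Theorem~\ref{thm:mass}). If there is no force disturbance, then equivariance of the vehicle under the point reflection is necessary and sufficient for exactness against all velocity disturbances (Theorem~\ref{thm:converse}).

Thirdly, we solve the infinite-horizon game for steered vehicles with a corner speed against a slower, isotropic velocity disturbance (Theorem~\ref{thm:steered}). This class contains the forward-moving bicycle and unicycle and the spatial Dubins vehicle. All results concern one convex obstacle, which may translate but does not rotate.

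Section~\ref{sec:background} introduces the game and the synthesis. Section~\ref{sec:criterion} derives the exactness criterion. Sections~\ref{sec:mass} and~\ref{sec:steered} treat point masses and steered vehicles. Section~\ref{sec:cases} presents consequences and examples, and Section~\ref{sec:conclusion} concludes.

\emph{Notation:} The Euclidean norm and scalar product are $|\cdot|$ and $\ip{\cdot}{\cdot}$. The support function of a compact set $\calS$ is $\sigma_{\calS}(\nu)\coloneqq\max_{p\in\calS}\ip{\nu}{p}$, and $\oplus$ is the Minkowski sum. We write $s_+\coloneqq\max\{s,0\}$. Inequalities between vectors are componentwise, and bold letters denote signals. A function $F$ is \emph{locally semiconvex} if, near every point, $F+C|\cdot|^2$ is convex for some $C$. It is \emph{locally semiconcave} if $-F$ is locally semiconvex.

\section{Background}
\label{sec:background}

Consider a state $x=(y,z)$ with position $y\in\bbR^n$ and further states $z\in\bbR^{n_z}$, governed by
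\begin{align}
\label{eq:dynamics}
\dot x=f(z,u,d),\qquad u\in\calU,\quad d\in\calD.
\end{align}
The right-hand side does not depend on $y$, so the dynamics are equivariant under translations. The sets $\calU$ and $\calD$ are compact, $f$ is continuous and Lipschitz in $z$ uniformly in $(u,d)$, and each set $f(z,u,\calD)$ is convex. Inputs and disturbances are measurable signals.

An \emph{obstacle} is a nonempty closed convex set $\calK\subseteq\bbR^n$, and $h(y)$ is the distance from $y$ to $\calK$. If $y$ is measured relative to a translating obstacle, then $d$ includes the input of that obstacle.

\subsection{Reachability Value and CBFs in the Dini Sense}

A \emph{strategy} $\gamma$ maps input signals to disturbance signals without anticipation: inputs that agree a.e.\ on $[0,t]$ have images that agree a.e.\ on $[0,t]$. For a horizon $T\in[0,\infty]$, the reachability value is
\begin{align}
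\label{eq:V}
V(x,T)\coloneqq\inf_{\gamma}\sup_{\bm u}\inf_{0\leq t\leq T}h(\bm y(t)),
\end{align}
where $\bm y$ is the position under $\bm u$ and $\gamma[\bm u]$, starting from $x$.

We regard the remaining horizon as a state and write $\xi=(x,T)$. The lower Dini derivative of a locally Lipschitz function $F$ along the dynamics is
\begin{align*}
\dot F(\xi;u,d)\coloneqq\liminf_{\varepsilon\downarrow0}\frac{F(x+\varepsilon f(z,u,d),T-\varepsilon)-F(x,T)}{\varepsilon}.
\end{align*}
For $T=\infty$, the last argument is omitted. Adapting~\cite{Wiltz2025b} to disturbances and unbounded safe sets, we call a locally Lipschitz function $b(x)$ a \emph{robust CBF in the Dini sense} if $\sup_u\inf_d\dot b\geq-\alpha(b)$ on $\{b\geq0\}$ for some continuous, strictly increasing $\alpha$ with $\alpha(0)=0$.

\subsection{Equivariance-Based Synthesis}

Define the \emph{excursion} in direction $\nu\in\bbR^n$ by
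\begin{align}
\label{eq:m}
m(\nu,z,T)\coloneqq\sup_{\gamma}\inf_{\bm u}\sup_{0\leq t\leq T}\ip{\nu}{\bm y(t)-\bm y(0)}.
\end{align}
It is nonnegative and positively homogeneous in $\nu$. For a unit vector $\nu$, it is the distance that the vehicle needs in front of a wall. The distance that is available is
\begin{align*}
a(\nu,y)\coloneqq\inf_{k\in\calK}\ip{\nu}{k-y}\in[-\infty,\infty).
\end{align*}
This function is concave, positively homogeneous and upper semicontinuous in $\nu$, and $h(y)=\max_{|\nu|\leq1}a(\nu,y)$. We omit the arguments $y,z,T$ when they are fixed.

The half-space functions and their maximum are
\begin{align}
\label{eq:B}
b_\nu\coloneqq a(\nu,y)-m(\nu,z,T),\qquad B\coloneqq\sup_{|\nu|\leq1}b_\nu.
\end{align}
If the game is also equivariant under rotations, then the finite $b_\nu$ with $|\nu|=1$ are shifted copies of one function. In that case, $B$ is the construction of~\cite[Sec.~V-A]{Wiltz2025}, truncated at zero. Since $h\geq a(\nu,\cdot)$ for $|\nu|\leq1$, we always have
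\begin{align}
\label{eq:sandwich}
0\leq B\leq V\leq h.
\end{align}
We call the synthesis \emph{exact} if $B=V$.

\section{Exactness of the Equivariance-Based Synthesis}
\label{sec:criterion}

To prove exactness, we have to construct a strategy for the disturbance. We do so under the following regularity assumption, which is verified for each model later on.

\begin{assumption}
\label{ass:regular}
For $0<T<\infty$, the function $m$ is continuous and satisfies:
\begin{enumerate}[label=A1.\arabic*,leftmargin=2.8em]
\item it is locally semiconcave in $(z,T)$, uniformly over $|\nu|=1$;
\item if $\nu\neq0$ and $m(\nu)=0$, then $m(\nu+\eta)=o(|\eta|)$ as $\eta\to0$.
\end{enumerate}
\end{assumption}

\subsection{Ties between Half-Spaces}

A feint is possible only if several half-spaces are equally good for the vehicle. Such configurations can be described without reference to an obstacle.

\begin{definition}[Tie]
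Vectors $\nu_1,\dots,\nu_N$ form a \emph{tie} at $(z,T)$ if $m_i\coloneqq m(\nu_i)>0$ for all $i$, their convex hull does not contain the origin, and
\begin{align}
\label{eq:tie}
m\Big(\sum_i\mu_i\nu_i\Big)\geq\sum_i\mu_im_i\qquad\forall\mu\geq0.
\end{align}
The tie \emph{can be held} if for every $u\in\calU$ there is one $d\in\calD$ such that $\dot b_{\nu_i}(\xi;u,d)\leq0$ for all $i$.
\end{definition}

Here, $\dot b_\nu$ is the derivative of $-\ip{\nu}{y}-m(\nu,z,T)$, which depends on neither $\calK$ nor $y$.

\begin{lemma}
\label{lem:active}
Under Assumption~\ref{ass:regular}, $B$ is locally semiconvex for $0<T<\infty$. At a point with $0<B<h$, the set $\calN$ of maximizers in~\eqref{eq:B} consists of unit vectors, each of its nonempty finite subsets is a tie, and $\dot B=\max_{\nu\in\calN}\dot b_\nu$. If these ties can be held, then for every $u$ there is a $d$ with $\dot B\leq0$.
\end{lemma}
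\begin{proof}
Near a given point, the supremum in~\eqref{eq:B} can be restricted to a compact set of vectors $\nu$ on which $b_\nu$ is finite and upper semicontinuous in $\nu$. By A1.1, all these functions become convex after adding the same quadratic. Hence, $B$ is locally semiconvex. The directional derivative of such a maximum of convex functions is the largest directional derivative among the maximizers~\cite[Thm.~D.4.4.2]{Hiriart2001}, which gives the formula for $\dot B$.

Since $B>0$, the maximizers are unit vectors by homogeneity. Let $\nu_1,\dots,\nu_N\in\calN$, $\mu\geq0$ and $\nu=\sum_i\mu_i\nu_i$. By concavity of $a$,
\begin{align*}
\sum_i\mu_i(m_i+B)\leq a(\nu)\leq m(\nu)+B|\nu|.
\end{align*}
Thus $\nu\neq0$ for $\mu\neq0$, and~\eqref{eq:tie} follows from $|\nu|\leq\sum_i\mu_i$.

Suppose that $m_i=0$. Choose a unit vector $\nu_0$ with $a(\nu_0)=h$. By A1.2, the value of $b_\nu$ at $\nu=(1-\varepsilon)\nu_i+\varepsilon\nu_0$ is at least $B+\varepsilon(h-B)-o(\varepsilon)$. This exceeds $B$ for small $\varepsilon>0$, a contradiction.

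Finally, fix $u$. The sets $\{d\in\calD\,|\,\dot b_\nu\leq0\}$, $\nu\in\calN$, are compact. If the ties can be held, any finitely many of them intersect. Hence, all of them do.
\end{proof}

The next lemma turns a pointwise inequality into a strategy by the usual sampling construction, cf.~\cite{Krasovskii1988}.

\begin{lemma}
\label{lem:strategy}
Let $F$ be locally semiconvex near a compact set $\calO$, and let $\theta\geq0$. Suppose that for all $\xi\in\calO$ and $u\in\calU$ there is a $d$ with $\dot F(\xi;u,d)\leq-\theta$. Then, for every $\varepsilon>0$, there is a strategy under which, for every input, $\frac{d}{dt}F(\bm\xi(t))\leq-\theta+\varepsilon$ holds a.e.\ until $\bm\xi$ first leaves $\calO$.
\end{lemma}
\begin{proof}
The directional derivative of a locally semiconvex function is jointly upper semicontinuous in the point and the direction. Therefore, the sets $\{(\xi,u)\,|\,\dot F(\xi;u,d)<-\theta+\varepsilon\}$ are relatively open, and finitely many of them cover $\calO\times\calU$. By compactness, there are $\delta>0$ and a Borel map $\hat d$ with finitely many values such that
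\begin{align*}
\dot F(\xi';u,\hat d(\xi,u))<-\theta+\varepsilon
\end{align*}
whenever $\xi\in\calO$, $u\in\calU$ and $|\xi'-\xi|\leq\delta$. Choose a sampling period in which a state starting in $\calO$ moves by at most $\delta$. Apply $\bm d(t)=\hat d(\bm\xi(t_j),\bm u(t))$, where $t_j$ is the latest sampling time. This rule is nonanticipative, and $\frac{d}{dt}F(\bm\xi(t))=\dot F(\bm\xi(t);\bm u(t),\bm d(t))$ a.e.
\end{proof}

\subsection{An Obstacle-Free Criterion}

\begin{theorem}[Exactness criterion]
\label{thm:criterion}
Let Assumption~\ref{ass:regular} hold. Then $V=B$ for all obstacles, states and finite horizons if and only if every tie with $0<T<\infty$ can be held. If a tie $\nu_1,\dots,\nu_N$ at $(z,T)$ cannot be held, then $V>B=0$ at $(y,z,T)$ for the polyhedron
\begin{align}
\label{eq:polyhedron}
\calK=\{k\,|\,\ip{\nu_i}{k-y}\geq m_i,\ i=1,\dots,N\}.
\end{align}
\end{theorem}
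\begin{proof}
\emph{Sufficiency:} Fix $\calK$ and $\xi_0=(x_0,T_0)$. Let $c>B(\xi_0)$, $\varepsilon>0$ and $F\coloneqq\max\{B,c\}$. Choose a compact set that contains all states reachable from $x_0$ within time $T_0$. Let $\calO$ consist of all $(x,T)$ with $x$ in this set, $0\leq T\leq T_0$ and $h\geq F+\varepsilon$.

As $f$ is locally bounded, $B\to h$ locally uniformly for $T\to0$. Hence, $\calO$ is compact and $T$ is bounded away from zero on it. At points of $\calO$ with $B<c$, we have $\dot F=0$. At its other points, $0<B<h$ and Lemma~\ref{lem:active} applies. Thus, Lemma~\ref{lem:strategy} can be used with $\theta=0$.

If $\xi_0\notin\calO$, then $h<c+\varepsilon$ initially. Otherwise, every trajectory under the strategy leaves $\calO$ before the horizon expires, and at that moment $h=F+\varepsilon\leq c+\varepsilon T_0+\varepsilon$. Letting $\varepsilon\downarrow0$ and $c\downarrow B(\xi_0)$ gives $V(\xi_0)\leq B(\xi_0)$.

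\emph{Necessity:} Given a tie, consider~\eqref{eq:polyhedron}. This set is nonempty because the origin is not in the convex hull of the $\nu_i$, and it does not contain $y$ because $m_i>0$. By linear programming duality and~\eqref{eq:tie},
\begin{align*}
a(\nu)=\sup\Big\{\sum_i\mu_im_i\,\Big|\,\mu\geq0,\ \sum_i\mu_i\nu_i=\nu\Big\}\leq m(\nu).
\end{align*}
Hence, $B=0$ and $b_{\nu_i}=0$ at $\xi=(y,z,T)$. We show that $V(\xi)=0$ implies that the tie can be held.

Fix $u$. For small $\varepsilon>0$, take a strategy that forces $\inf_th<\varepsilon^2$, and let $x_\varepsilon$ be the state it produces after $u$ has been applied for time $\varepsilon$. During this time, $h$ stays above $\varepsilon^2$. Therefore $V(x_\varepsilon,T-\varepsilon)\leq\varepsilon^2$, and~\eqref{eq:sandwich} gives $b_{\nu_i}(x_\varepsilon,T-\varepsilon)\leq|\nu_i|\varepsilon^2$. Since $f(z,u,\calD)$ is compact and convex, $(x_\varepsilon-x)/\varepsilon$ converges to some $f(z,u,d)$ along a sequence $\varepsilon\downarrow0$. The $b_{\nu_i}$ are locally Lipschitz, so $\dot b_{\nu_i}(\xi;u,d)\leq0$ for all $i$.
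\end{proof}

\begin{remark}
\label{rem:infinite}
The necessity proof also applies to $T=\infty$ if $m$ is finite and locally Lipschitz in $z$. Moreover, Lemma~\ref{lem:active} uses only that $m$ is nonnegative, positively homogeneous and regular as in Assumption~\ref{ass:regular}. It therefore applies to any candidate for $m$ with these properties, including one that does not depend on $T$.
\end{remark}

\section{Leveraging Reflection Symmetry for Point Masses}
\label{sec:mass}

Consider a point mass with a velocity disturbance $w$ and a force disturbance $g$,
\begin{align}
\label{eq:mass}
\dot y=v+w,\qquad\dot v=u+g,
\end{align}
where $u\in\calU$, $w\in\calW$ and $g\in\calG$. All three sets are nonempty, compact and convex. The closing speed and the net braking capability in direction $\nu$ are
\begin{align*}
s(\nu)&\coloneqq\ip{\nu}{v}+\sigma_{\calW}(\nu),\\
H(\nu)&\coloneqq\sigma_{\calU}(-\nu)-\sigma_{\calG}(\nu).
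\end{align*}

\begin{assumption}
\label{ass:dominance}
The input dominates the force disturbance, that is, $H(\nu)>0$ for all $\nu\neq0$.
\end{assumption}

In~\eqref{eq:m}, constant extreme signals are optimal for both players. Thus,
\begin{align}
\label{eq:m mass}
m(\nu,v,T)=\max_{0\leq t\leq T}\big(s(\nu)t-\tfrac12H(\nu)t^2\big).
\end{align}
For $\nu\neq0$, the unique maximizer is $t=\min\{T,s_+/H\}$. The gradient of~\eqref{eq:m mass} with respect to $(s,T)$ is $(t,\ell)$, where $\ell\coloneqq(s-HT)_+$. It is Lipschitz, uniformly over $|\nu|=1$, which gives A1.1. Since $m$ vanishes exactly for $s\leq0$ and satisfies $m\leq s_+^2/(2H)$, A1.2 holds as well.

For vectors $\nu_i$ with $m_i>0$, we denote the corresponding quantities by $s_i,H_i,t_i,\ell_i$. They satisfy $t_i>0$ and
\begin{align}
\label{eq:relations}
s_i=H_it_i+\ell_i,\qquad m_i=\tfrac12H_it_i^2+\ell_it_i,
\end{align}
where $\ell_i>0$ only if $t_i=T$. In terms of the net deceleration $q\coloneqq-u-g$, the inequality $\dot b_{\nu_i}\leq0$ reads
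\begin{align}
\label{eq:hold}
\ip{\nu_i}{v+w}\geq t_i\ip{\nu_i}{q}+\ell_i.
\end{align}

\subsection{Solution of the Game}

We first express ties through constant signals. The set $\calA$ below is a version of the acceleration obstacle, see~\cite{Gao2026}, that includes the disturbances.

\begin{lemma}
\label{lem:intercept}
Let $0<T<\infty$. Let $\nu_1,\dots,\nu_N$ satisfy $m_i>0$, and let their convex hull not contain the origin. Define $\calA$ as the set of all $c\in\bbR^N$ such that
\begin{align}
\label{eq:A}
c_i\leq2\lambda\ip{\nu_i}{v+w}-2\lambda^2m_i+\ip{\nu_i}{g}\qquad\forall i
\end{align}
for some $\lambda\geq1/T$, $w\in\calW$ and $g\in\calG$. Then $\calA$ is closed and convex. The $\nu_i$ form a tie if and only if $(-\ip{\nu_i}{u})_i\in\calA$ for all $u\in\calU$. Equivalently, for every $u$ there are $\tau\in(0,T]$, $w\in\calW$ and $g\in\calG$ with
\begin{align}
\label{eq:intercept}
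\ip{\nu_i}{v+w}\geq\frac{m_i}{\tau}+\frac{\tau}{2}\ip{\nu_i}{q}\qquad\forall i.
\end{align}
\end{lemma}
\begin{proof}
The triples $(\lambda,\lambda w,g)$ form a closed convex set, on which the right-hand side of~\eqref{eq:A} is concave. It tends to $-\infty$ as $\lambda\to\infty$. Hence, $\calA$ is convex and closed.

The support function of $\calA$ is infinite unless $\mu\geq0$. For $\mu\geq0$, $\mu\neq0$, set $\nu=\sum_i\mu_i\nu_i$ and $\bar m=\sum_i\mu_im_i>0$. The support function at $\mu$ is
\begin{align*}
\max_{\lambda\geq1/T}\big(2\lambda s(\nu)-2\lambda^2\bar m\big)+\sigma_{\calG}(\nu).
\end{align*}
Substituting $t=1/\lambda$ in~\eqref{eq:m mass} shows that this is at least $\sigma_{\calU}(-\nu)$ exactly if $m(\nu)\geq\bar m$. The first equivalence follows by separation. The second is~\eqref{eq:A} with $\tau=1/\lambda$.
\end{proof}

Inequality~\eqref{eq:intercept} says that constant disturbances steer the vehicle with constant input $u$ into the polyhedron~\eqref{eq:polyhedron} at time $\tau$. This does not yet give~\eqref{eq:hold}, because a late interception may leave the vehicle time to reverse its input. The main step below is that symmetry makes an early interception possible.

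\begin{theorem}[Exactness for point masses]
\label{thm:mass}
Consider~\eqref{eq:mass} under Assumption~\ref{ass:dominance}, and suppose that
\begin{enumerate}[label=(\arabic*)]
\item $\calW$ is a single point; or
\item $H$ is a norm.
\end{enumerate}
Then, for every obstacle, every state and every $T\in(0,\infty]$,
\begin{align}
\label{eq:formula}
V=\max_{|\nu|\leq1}\ \min_{0\leq t\leq T}\big(a(\nu,y)-s(\nu)t+\tfrac12H(\nu)t^2\big).
\end{align}
\end{theorem}
\begin{proof}
The right-hand side is $B$. For a fixed state, $B(x,T)=B(x,\infty)$ for all large $T$, while $V(x,\infty)\leq V(x,T)$. By~\eqref{eq:sandwich}, it suffices to treat finite $T$. By Theorem~\ref{thm:criterion}, we have to establish~\eqref{eq:hold} for a given tie and a given $u$.

\emph{Case (1):} Choose $\tau$ and $g$ as in~\eqref{eq:intercept}. Here $\ip{\nu_i}{v+w}=s_i$, and therefore
\begin{align*}
s_i\tau-\tfrac12\ip{\nu_i}{q}\tau^2\geq m_i\geq s_i\tau-\tfrac12H_i\tau^2.
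\end{align*}
Thus $\ip{\nu_i}{q}\leq H_i$, which is~\eqref{eq:hold} by~\eqref{eq:relations}.

\emph{Case (2):} We have $H=\sigma_{\calQ}$ for a compact convex set $\calQ=-\calQ$, and $-\calU=\calQ\oplus\calG$. Fix $g\in\calG$ such that $q=-u-g\in\calQ$. The game with input set $\calQ$ and no force disturbance has the same excursion, and hence the same ties. By Lemma~\ref{lem:intercept} for that game, every element of $\calQ$ satisfies~\eqref{eq:intercept} for some $\tau\in(0,T]$ and $w\in\calW$. Let $t_j$ be the smallest of the $t_i$, and set
\begin{align*}
\vartheta\coloneqq(1+\sqrt2)\,t_j.
\end{align*}

\emph{Step 1 (Intercepting a coasting vehicle):} Choose $q_j\in\calQ$ with $\ip{\nu_j}{q_j}=H_j$. By the $j$-th inequality in~\eqref{eq:intercept}, its interception time satisfies $s_j\tau-H_j\tau^2/2\geq m_j$. This forces $\tau=t_j$.

Let $\mu\geq0$ be nonzero, and set $\nu=\sum_i\mu_i\nu_i$ and $\bar m=\sum_i\mu_im_i$. We sum~\eqref{eq:intercept} for $q_j$ with weights $\mu_i$ and use $-q_j\in\calQ$ to obtain
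\begin{align*}
s(\nu)\geq\frac{\bar m}{t_j}+\frac{t_j}{2}\ip{\nu}{q_j}\geq\frac{\bar m}{t_j}-\frac{t_j}{2}H(\nu).
\end{align*}
On the other hand, \eqref{eq:tie} and~\eqref{eq:m mass} give $s(\nu)>0$ and $H(\nu)\leq s(\nu)^2/(2\bar m)$. For $r\coloneqq s(\nu)t_j/(2\bar m)>0$, the two bounds yield $2r\geq1-r^2$. Hence $r\geq\sqrt2-1$, that is, $s(\nu)\geq2\bar m/\vartheta$. As $\mu$ was arbitrary, the minimax theorem provides $w_0\in\calW$ with
\begin{align}
\label{eq:coast}
\ip{\nu_i}{v+w_0}\geq2m_i/\vartheta\qquad\forall i.
\end{align}

\emph{Step 2 (Early interception):} Let $\tau$ and $w$ satisfy~\eqref{eq:intercept} for the given $q$. If $\tau>\vartheta$, set $\lambda=\vartheta/\tau$ and $w'=\lambda w+(1-\lambda)w_0\in\calW$. By~\eqref{eq:intercept} and~\eqref{eq:coast},
\begin{align*}
\ip{\nu_i}{v+w'}\geq\big(1+(1-\lambda)^2\big)\frac{m_i}{\vartheta}+\frac{\vartheta}{2}\ip{\nu_i}{q}.
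\end{align*}
So $(\vartheta,w')$ satisfies~\eqref{eq:intercept} as well. We may therefore assume that $\tau\leq\min\{\vartheta,T\}$.

\emph{Step 3 (Holding the tie):} From~\eqref{eq:relations} and $\tau\leq T$, we get $m_i/\tau\geq H_it_i^2/(2\tau)+\ell_i$. Thus, \eqref{eq:intercept} implies~\eqref{eq:hold} if
\begin{align*}
H_it_i^2+(\tau^2-2t_i\tau)\ip{\nu_i}{q}\geq0.
\end{align*}
The left-hand side is affine in $\ip{\nu_i}{q}$, which lies in $[-H_i,H_i]$ because $\calQ=-\calQ$. At the upper end of this interval, it equals $H_i(t_i-\tau)^2$. At the lower end, it equals $H_i(t_i^2+2t_i\tau-\tau^2)$, which is nonnegative since $0<\tau\leq(1+\sqrt2)t_i$. This concludes the proof.
\end{proof}

In Case~(1), $H$ need not be convex or even, and the shapes of $\calU$ and $\calG$ may be unrelated. In Case~(2), no symmetry is required of $\calW$ or $\calK$.

\subsection{Necessity of the Symmetry}

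Let now $\calG=\{0\}$, so that Assumption~\ref{ass:dominance} means $0\in\mathrm{Int}(\calU)$. Then $H$ is a norm exactly if $\calU=-\calU$. In the terminology of~\cite{Wiltz2025}, this says that the vehicle $\dot y=v$, $\dot v=u$ is strongly equivariant under the point reflection $(y,v)\mapsto(-y,-v)$. Every violation of this symmetry, however small, destroys exactness for some obstacle and disturbance set.

\begin{theorem}[Exactness is equivalent to reflection symmetry]
\label{thm:converse}
Let $n\geq2$, $\calG=\{0\}$ and $0\in\mathrm{Int}(\calU)$. Then $V=B$ for all obstacles, all compact convex $\calW$, and all states and horizons if and only if $\calU=-\calU$. If $\calU\neq-\calU$, there are an intersection $\calK$ of two half-spaces, a segment $\calW$ and a state at which $V>B=0$ for all sufficiently large $T$, including $T=\infty$.
\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{thm:mass}. Let $\calQ\coloneqq-\calU$, so that $H=\sigma_{\calQ}$, and suppose that $\calQ\neq-\calQ$.

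\emph{Step 1 (Two almost opposite normals):} The function $\log H(\nu)-\log H(-\nu)$ is locally Lipschitz on the connected set $\bbR^n\setminus\{0\}$. It is odd and not identically zero, hence not constant. Therefore, its gradient is nonzero at some $\nu_1$ for which $H$ is differentiable at both $\nu_1$ and $-\nu_1$.

Scale $\nu_1$ such that $H(\nu_1)=1$, and set $\beta\coloneqq H(-\nu_1)$. The points $q_\pm\coloneqq\nabla H(\pm\nu_1)$ are the unique maximizers of $\ip{\pm\nu_1}{\cdot}$ on $\calQ$, and the nonzero gradient is $q_++q_-/\beta$. Since $\ip{\nu_1}{q_+}=1$ and $\ip{\nu_1}{q_-}=-\beta$, it follows that $q_+$ and $q_-$ are linearly independent. Choose $p$ with $\ip{p}{q_-}=0$ and $\ip{p}{q_+}=-1$. It is not parallel to $\nu_1$.

For small $\varepsilon>0$, let $\nu_2$ be the positive multiple of $-\nu_1/\beta+\varepsilon p$ with $H(\nu_2)=1$. Define $\kappa\coloneqq-\ip{\nu_2}{q_+}$, and define $\rho>2$ by $\rho^2-2\rho=\beta-\beta^2\varepsilon/2$. Differentiability of $H$ at $-\nu_1$ gives
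\begin{align*}
\nu_2&=-\nu_1/\beta+\varepsilon p+o(\varepsilon),\\
\kappa&=1/\beta+\varepsilon+o(\varepsilon),\\
H(\nu_1+\rho^2\nu_2)&=\rho^2-\beta+o(\varepsilon).
\end{align*}
The last line uses that $\rho^2-\beta=2\rho-\beta^2\varepsilon/2$ is positive and bounded away from zero. We fix $\varepsilon$ so small that
\begin{align}
\label{eq:strict}
\kappa(\rho^2-2\rho)>1,\qquad H(\nu_1+\rho^2\nu_2)<2\rho.
\end{align}
By the first inequality, there is a $\kappa'>\kappa$ such that
\begin{align}
\label{eq:kappa}
-\kappa<\zeta\coloneqq-2\kappa'/\rho-1/\rho^2.
\end{align}

\emph{Step 2 (The disturbance set):} The linear map $\Pi q\coloneqq(\ip{\nu_1}{q},\ip{\nu_2}{q})$ is onto $\bbR^2$. For $\delta>0$, let $\calW$ be a segment whose endpoints satisfy
\begin{align*}
\Pi w_1=(\rho,-\kappa'),\qquad\Pi w_2=(\rho-\delta,1).
\end{align*}
For $v=0$ and $T\geq\rho$, we have $(t_1,t_2)=(\rho,1)$, $(m_1,m_2)=(\rho^2/2,1/2)$ and $\ell_1=\ell_2=0$. For $q=q_+$, condition~\eqref{eq:hold} requires $\Pi w\geq(\rho,-\kappa)$. No $w\in\calW$ satisfies this.

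\emph{Step 3 (The normals form a tie):} It suffices to consider $T=\rho$, because a longer horizon does not decrease $m$ and leaves $m_1,m_2$ unchanged. By Lemma~\ref{lem:intercept}, we need $\Pi\calQ\subseteq\calA$. Inserting $(\lambda,w)=(1/\rho,w_1)$, $(1/\rho,w_2)$ and $(1,w_2)$ in~\eqref{eq:A} shows that $\calA$ contains
\begin{align*}
(1,\zeta),\qquad P_1-(2\delta,0),\qquad P_2-(2\delta,0),
\end{align*}
where $P_1\coloneqq(1,2/\rho-1/\rho^2)$ and $P_2\coloneqq(2\rho-\rho^2,1)$. The points that lie componentwise below some point of the segment $[P_1,P_2]$ are exactly those with
\begin{align}
\label{eq:three}
c_1\leq1,\qquad c_2\leq1,\qquad c_1+\rho^2c_2\leq2\rho.
\end{align}

Every $c\in\Pi\calQ$ satisfies~\eqref{eq:three}, and the third inequality is strict by~\eqref{eq:strict}. If $c_2\leq\zeta$, then $c\leq(1,\zeta)$ and hence $c\in\calA$. On the compact set $\Pi\calQ\cap\{c_2\geq\zeta\}$, the first inequality is strict as well. Indeed, $c_1=1$ only for $c=\Pi q_+=(1,-\kappa)$, which is excluded by~\eqref{eq:kappa}. Thus, for small $\delta$, the point $c+(2\delta,0)$ satisfies~\eqref{eq:three} for all $c$ in this set. Convexity of $\calA$ gives $c\in\calA$.

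We have found a tie that cannot be held. The claim follows from Theorem~\ref{thm:criterion} and Remark~\ref{rem:infinite}.
\end{proof}

\section{Leveraging Rotational Equivariance for Steered Vehicles}
\label{sec:steered}

Next, let $n\geq2$ and consider a vehicle with unit heading vector $e$,
\begin{align}
\label{eq:steered}
\dot y=ve+w,\qquad\dot e=\Omega(v)(I-ee^T)u.
\end{align}
The inputs are the speed $v\in[v_{\min},v_{\max}]$ and the steering command $u$ with $|u|\leq1$. The turn-rate limit $\Omega$ is continuous and positive, and the disturbance satisfies $|w|\leq\bar w$. This game is equivariant under all rotations and reflections.

\begin{assumption}
\label{ass:corner}
It holds that $v_{\min}\geq0$ and $0<\bar w<v_{\max}$. Moreover, there is an admissible \emph{corner speed} $v_*$ that both maximizes the turn rate $\Omega(v)$ and minimizes the turning radius $v/\Omega(v)$.
\end{assumption}

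If the heading makes an angle $\varphi$ with $\nu$, the smallest worst-case advance along $\nu$ per unit of turning is
\begin{align*}
S(\varphi)\coloneqq\min_{v}\frac{\bar w+v\cos\varphi}{\Omega(v)}.
\end{align*}
On $[0,\pi]$, this function is Lipschitz and nonincreasing. It is positive exactly for $\varphi<\varphi^*\coloneqq\arccos(-\bar w/v_{\max})<\pi$. This suggests the candidate
\begin{align}
\label{eq:M}
m(\nu,e)\coloneqq|\nu|\,M(\angle(\nu,e)),\quad M(\varphi)\coloneqq\int_\varphi^\pi S(\psi)_+\,d\psi.
\end{align}
In this section, $b_\nu$, $B$ and ties refer to~\eqref{eq:M}. Theorem~\ref{thm:steered}, applied to half-spaces, shows that it is the true excursion for $T=\infty$.

The candidate has the regularity of Assumption~\ref{ass:regular}. For unit $\nu$, it is a nonincreasing function, with Lipschitz derivative, of the convex function $e\mapsto|e-\nu|$. It thus extends to a uniformly semiconcave function of $e\in\bbR^n$. Condition A1.2 follows from $M'(\varphi^*)=0$.

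Rescaling time does not change $S$, so we assume $\Omega(v_*)=1$. Then $\Omega(v)\leq1$ and $\Omega(v)v_*\leq v$ for all $v$, and
\begin{align}
\label{eq:S front}
S(\varphi)=\bar w+v_*\cos\varphi\qquad\forall\varphi\in[0,\pi/2].
\end{align}

\begin{lemma}
\label{lem:steered}
Under Assumption~\ref{ass:corner}, every tie of~\eqref{eq:M} can be held.
\end{lemma}
\begin{proof}
We may assume that the $\nu_i$ are distinct unit vectors. Write $\nu_i=\cos\varphi_i\,e+\sin\varphi_i\,\omega_i$ with $0\leq\varphi_i<\varphi^*$ and unit vectors $\omega_i\perp e$. Abbreviate $S_i=S(\varphi_i)$ and $M_i=M(\varphi_i)$. Then
\begin{align}
\label{eq:rate steered}
\dot b_{\nu_i}=-v\cos\varphi_i-\ip{\nu_i}{w}+S_i\dot\varphi_i,
\end{align}
where $\dot\varphi_i\leq\Omega(v)$, and $\dot\varphi_i=-\Omega(v)\ip{\omega_i}{u}$ if $\varphi_i>0$. For $N=1$, the choice $w=\bar w\nu_1$ works by the definition of $S$. Let $N\geq2$.

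\emph{Step 1 (All normals point forward):} Take $i\neq j$, and set $c\coloneqq\ip{\omega_i}{\omega_j}$ and $\Delta\coloneqq\varphi_i-\varphi_j$. If one of the two angles is zero, choose $\omega_i=\omega_j$ for this computation. The one-sided derivative of $m$ at $\nu_j$ in direction $\nu_i$ is
\begin{align*}
M_j\cos\Delta-S_j\sin\Delta+(1-c)\,\varrho_j\sin\varphi_i,
\end{align*}
where $\varrho_j\coloneqq S_j\cos\varphi_j-M_j\sin\varphi_j$. By~\eqref{eq:tie}, this derivative is at least $M_i$.

The function $R\coloneqq M+M''=M-S'$ is positive a.e.\ on $(0,\varphi^*)$. By variation of constants,
\begin{align*}
M_i=M_j\cos\Delta-S_j\sin\Delta+\int_{\varphi_j}^{\varphi_i}\sin(\varphi_i-\psi)R(\psi)\,d\psi.
\end{align*}
Consequently,
\begin{align}
\label{eq:pair}
(1-c)\,\varrho_j\sin\varphi_i\geq\int_{\varphi_j}^{\varphi_i}\sin(\varphi_i-\psi)R(\psi)\,d\psi\geq0.
\end{align}
The integral is strictly positive unless $\varphi_i=\varphi_j$. As $\nu_i\neq\nu_j$, we conclude that $c<1$. In particular, neither angle is zero. Now~\eqref{eq:pair} gives $\varrho_j\geq0$, and hence $\cos\varphi_j>0$. All angles therefore lie in $(0,\pi/2)$.

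\emph{Step 2 (The map $\omega_i\mapsto\nu_i$ is nonexpansive):} On $(0,\pi/2)$, \eqref{eq:S front} gives $R=M+v_*\sin\varphi$ and $R'=-\bar w$. Order the pair such that $\varphi_i\leq\varphi_j$. Then the integral in~\eqref{eq:pair} is at least $R(\varphi_j)(1-\cos\Delta)$, and
\begin{align*}
1-\ip{\nu_i}{\nu_j}&=1-\cos\Delta+(1-c)\sin\varphi_i\sin\varphi_j\\
&\leq(1-c)\sin\varphi_i\Big(\frac{\varrho_j}{R(\varphi_j)}+\sin\varphi_j\Big)\\
&=(1-c)\,\frac{(\bar w\cos\varphi_j+v_*)\sin\varphi_i}{M_j+v_*\sin\varphi_j}\leq1-c.
\end{align*}
The last step uses $\sin\varphi_i\leq\sin\varphi_j$ and $M_j\geq\bar w(\pi/2-\varphi_j)\geq\bar w\cos\varphi_j$. Thus, $\ip{\nu_i}{\nu_j}\geq\ip{\omega_i}{\omega_j}$ for all $i,j$.

\emph{Step 3 (A common response):} We argue as in the proof of Kirszbraun's extension theorem~\cite{Kirszbraun1934}. For $\mu\geq0$, Step~2 gives $|\sum_i\mu_i\omega_i|\leq|\sum_i\mu_i\nu_i|$. Together with~\eqref{eq:S front},
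\begin{align*}
\sum_i\mu_iS_i\dot\varphi_i&\leq\Omega(v)\Big(\bar w\Big|\sum_i\mu_i\omega_i\Big|+v_*\sum_i\mu_i\cos\varphi_i\Big)\\
&\leq\bar w\Big|\sum_i\mu_i\nu_i\Big|+v\sum_i\mu_i\cos\varphi_i.
\end{align*}
By~\eqref{eq:rate steered}, this means $\min_{|w|\leq\bar w}\sum_i\mu_i\dot b_{\nu_i}\leq0$. The minimax theorem yields one $w$ with $\dot b_{\nu_i}\leq0$ for all $i$.
\end{proof}

Over an infinite horizon, it is not enough to keep $B$ from increasing. The disturbance must also bring the vehicle close to the obstacle. We achieve this by gradually shrinking the obstacle at which it aims.

\begin{theorem}[Exactness for steered vehicles]
\label{thm:steered}
Consider~\eqref{eq:steered} with $n\geq2$ under Assumption~\ref{ass:corner}. For every obstacle and every state,
\begin{align}
\label{eq:formula steered}
V(x,\infty)=\max_{|\nu|=1}\big(a(\nu,y)-M(\angle(\nu,e))\big)_+.
\end{align}
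\end{theorem}
\begin{proof}
The right-hand side is $B$.

\emph{Lower bound:} Fix a unit vector $\nu$. Let the vehicle turn away from $\nu$ in a fixed plane at full rate, using a speed that attains the minimum in $S(\varphi)$. Once $\varphi\geq\varphi^*$, let it go straight at speed $v_{\max}$. For every disturbance, $\ip{\nu}{\dot y}\leq S(\varphi)_+\dot\varphi$. The advance along $\nu$ is therefore at most $m(\nu,e)$, and $V\geq B$.

\emph{Upper bound:} We may assume that $\calK$ is compact. Indeed, intersecting $\calK$ with a large ball does not decrease $V$. As the ball grows, the corresponding functions $b_\nu$ decrease to those of $\calK$. Their maxima converge too, by upper semicontinuity on the compact set $\{|\nu|\leq1\}$.

Fix $k_0\in\calK$. For $\lambda\in[0,1]$, let $h^\lambda$ and $B^\lambda$ belong to the obstacle $\calK^\lambda\coloneqq k_0+\lambda(\calK-k_0)\subseteq\calK$ and to~\eqref{eq:M} with disturbance bound $\lambda\bar w$. There is a constant $L$ such that, for all states,
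\begin{align}
\label{eq:lambda}
|B^\lambda-B^{\lambda'}|\leq L|\lambda-\lambda'|,\qquad h\leq h^\lambda\leq B^\lambda+M(0).
\end{align}

We claim that $B^0>0$ whenever $y\neq k_0$. Take a unit vector $\omega\perp e$ with $\ip{\omega}{k_0-y}\geq0$, and let $\nu=\omega+\varepsilon(k_0-y)$. Then $\ip{\nu}{k_0-y}\geq\varepsilon|k_0-y|^2$. For $\lambda=0$, the function $M$ equals $v_*(1-\sin\varphi)$ on $[0,\pi/2]$ and vanishes beyond, so $m(\nu)=O(\varepsilon^2)$. This proves the claim.

Now fix $x_0$, $c>B(x_0)$ and $\varepsilon>0$. By the claim, continuity and~\eqref{eq:lambda}, there is an $\eta\in(0,c/2)$ such that $B^0>2\eta$ wherever $|y-k_0|\geq c$.

For $\lambda\in(0,1)$, consider the compact set
\begin{align*}
\calO^\lambda\coloneqq\{\eta\leq B^\lambda\leq c,\ h^\lambda\geq c+\varepsilon\}.
\end{align*}
On it, $0<B^\lambda<h^\lambda$. By Lemmas~\ref{lem:active} and~\ref{lem:steered}, every input has a response with $|w|\leq\lambda\bar w$ and $\dot B^\lambda\leq0$. Let $\nu_0$ be the unit vector from $y$ towards the nearest point of $\calK^\lambda$. Every maximizer $\nu$ for $B^\lambda$ satisfies $\ip{\nu}{\nu_0}h^\lambda\geq B^\lambda$. Adding $(1-\lambda)\bar w\nu_0$ to $w$ keeps the response admissible and gives
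\begin{align*}
\dot B^\lambda\leq-(1-\lambda)\bar w\,\eta/(c+M(0)).
\end{align*}
Hence, by Lemma~\ref{lem:strategy}, from any state with $B^\lambda<c$ the disturbance can force $h^\lambda\leq c+\varepsilon$ or $B^\lambda\leq\eta$ within a bounded time.

Choose an integer $J\geq2$ with $L/J<\min\{\eta,c-B(x_0)\}$, and apply these strategies successively for $\lambda=1-1/J,\dots,1/J$. By~\eqref{eq:lambda}, the first stage starts with $B^\lambda<c$. If a stage ends with $h^\lambda\leq c+\varepsilon$, then $h\leq c+\varepsilon$ and we stop. Otherwise, it ends with $B^{\lambda-1/J}\leq2\eta<c$, and the next stage can begin. If all stages are completed, then $B^0\leq2\eta$ and hence $h\leq|y-k_0|<c$. The combined rule is nonanticipative, so $V(x_0,\infty)\leq c+\varepsilon$. Letting $\varepsilon\downarrow0$ and $c\downarrow B(x_0)$ concludes the proof.
\end{proof}

\section{Consequences and Case Studies}
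\label{sec:cases}

For the CBF synthesis, the results have the following meaning.

\begin{corollary}
Let the premises of Theorem~\ref{thm:mass} or Theorem~\ref{thm:steered} hold, let $T=\infty$, and let $r>0$ be a required clearance.
\begin{enumerate}[label=(\arabic*)]
\item The function $B-r$ is a robust CBF in the Dini sense. Its zero super-level set is the set of all states from which $h\geq r$ can be guaranteed.
\item From every state, some open-loop input guarantees the optimal clearance $V$ against all disturbances. For the point mass, this input is constant.
\item For each velocity or heading, respectively, the positions with $V<r$ form a convex set.
\end{enumerate}
\end{corollary}
\begin{proof}
If $B(x)>0$, take a maximizer $\nu$ and its evasive input. This is the constant minimizer of $\ip{\nu}{u}$ for~\eqref{eq:mass}, and the turn in the proof of Theorem~\ref{thm:steered} for~\eqref{eq:steered}. For all disturbances, it gives $\dot B\geq\dot b_\nu\geq0$ at $x$, and it keeps $h\geq b_\nu(x)=B(x)$ for all times. If $B(x)=0$, any input guarantees $h\geq B(x)$. If $B(x)=V(x)<r$, then some strategy forces $h<r$ against every input. This proves (1) and (2). Statement (3) holds because $B$ is a supremum of affine functions of $y$.
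\end{proof}

\begin{example}[Box constraints]
Let $|u_i|\leq\bar u_i$, $|g_i|\leq\bar g_i<\bar u_i$ and $|w|\leq\bar w$ in~\eqref{eq:mass}. Let $\calK$ be a polytope with vertices $k_j$. Then $H$ is a weighted $1$-norm, and the infinite-horizon value of this $2n$-dimensional game is
\begin{align*}
\max_{|\nu|=1}\Big(\min_j\ip{\nu}{k_j-y}-\frac{(\ip{\nu}{v}+\bar w)_+^2}{2\sum_i(\bar u_i-\bar g_i)|\nu_i|}\Big)_+,
\end{align*}
where $\nu_i$ here denotes the $i$-th component of $\nu$.
\end{example}

\begin{example}[Bicycle and unicycle]
Consider a kinematic bicycle with $v_{\min}>0$, whose position is taken at the rear axle and whose minimal turning radius is $R_0$. Then $\Omega(v)=v/R_0$ and $v_*=v_{\max}$. For $\varphi\leq\varphi^*$,
\begin{align*}
M(\varphi)=R_0\Big(\frac{\bar w}{v_{\max}}(\varphi^*-\varphi)+\sin\varphi^*-\sin\varphi\Big).
\end{align*}
With this single function, \eqref{eq:formula steered} solves the game against every convex obstacle that translates arbitrarily with speed at most $\bar w\in(0,v_{\max})$. For an ellipse $\calK=\{Ep\,|\,|p|\leq1\}$, one inserts $a(\nu,y)=-\ip{\nu}{y}-|E^T\nu|$. A corner speed also exists for the forward-moving unicycle, where $\Omega$ is constant and $v_*=v_{\min}$. The same is true for $\Omega(v)=\min\{v/R_0,a_{\max}/v\}$, which adds a limit on the lateral acceleration of the bicycle.
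\end{example}

\begin{example}[A successful feint]
Let $n=2$ and $\calG=\{0\}$. Let $-\calU$ be the triangle with vertices $(1,-1)$, $(-10,1)$ and $(\frac14,\frac14)$, and let $\calW$ be the segment from $w_1=(4,-\frac32)$ to $w_2=(3,1)$. Take $y=v=0$ and $T\geq4$. The two coordinate vectors have excursions $8$ and $\frac12$. The three vertices satisfy~\eqref{eq:intercept} with $(\tau,w)=(4,w_1)$, $(1,w_2)$ and $(4,w_2)$, respectively. Hence, the coordinate vectors form a tie, and $B=0$ for the obstacle $[8,\infty)\times[\frac12,\infty)$.

The vehicle can nevertheless keep a positive clearance. It starts with $u=(-1,1)$, which is optimal for the first face. The only response that keeps the first half-space function from increasing is $w_1$. Under this response, the second one increases at rate $\frac12$.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

We studied when the maximum of shifted half-space CBFs is the value of the reachability game for a convex obstacle. For regular finite-horizon games, this is decided by the ties of the half-space CBF. For point masses with dominant input, the synthesis is exact under force disturbances alone. Under velocity disturbances alone, it is exact for all obstacles and disturbance sets precisely when the vehicle is equivariant under the point reflection. It is also exact, over the infinite horizon, for steered vehicles with a corner speed and a slower isotropic disturbance. In these cases, the equivariance-based synthesis gives the maximal robust safe set without a grid computation. Several obstacles, rotating obstacles and opponents with nonholonomic dynamics are not covered.

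\end{document}
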